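\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\begin{document}

\title{\textbf{\Large\sc On a Short Derivation of the Truncated Sinc Kernels of Higher Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
Das, Dutta and Srivastava obtained a kernel of any given even order by solving a system of moment equations and evaluating the first non-vanishing moment of the solution. In this paper, we observe that their system holds exactly when a certain polynomial is constant. Existence, uniqueness, the explicit solution and the moment all follow at once. We also give a short proof of the limit of the mean integrated square error, with no smoothness assumption on the density.
\end{abstract}

\noindent{\small {\bf Keywords:} Kernel density estimator, Moment equations, Sinc function, Vandermonde system.}

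\section{Introduction}\label{intro}

Let $X_1,\ldots,X_n$ be independent observations from a probability density $f$ on $\mathbb R$. The kernel estimator of $f$, with an even kernel $K$ and a bandwidth $h>0$, is
\[
f_n(x,h)=\frac1{nh}\sum_{k=1}^n K\Bigl(\frac{x-X_k}{h}\Bigr).
\]
For smooth $f$, its bias is governed by the flatness at the origin of the Fourier transform $G(t)=\int K(u)e^{2\pi itu}du$. Here and below, integrals without limits are over $\mathbb R$, and the transform of $K$ is taken in the $L^2$ sense.

\medskip
{\bf Definition 1.} An even real function $K\in L^2(\mathbb R)$ has order $p$ if $G$ is $p$ times differentiable near $0$ and
\begin{enumerate}
\item[(a)] $G(0)=1$,
\item[(b)] $G^{(r)}(0)=0$ for $r=1,\ldots,p-1$, while $G^{(p)}(0)\ne0$.
\end{enumerate}
When $(1+|u|^p)K(u)$ is integrable, these are the usual conditions on the moments of $K$.

\citet{DDS} built a kernel of order $2q$ from $2q+1$ translates of the sinc function. Their main result (Theorem~2 of that paper) solves a Vandermonde system for the coefficients and evaluates their moment of order $2q$. Its proof uses determinants, cofactors and a separate summation identity. The same system, with other nodes, occurs in Richardson extrapolation. There, \citet{Chin} obtained the solution by Lagrange interpolation. \citet{LP} obtained it by Cramer's rule, and then found the next moment from a partial fraction decomposition.

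In this article, we derive the whole theorem from the constancy of one polynomial. The underlying device, which reads moments from the expansion of a rational function at infinity, is classical and goes back at least to the work of \citet{Gauss} on quadrature. Among the proofs above, the partial fraction step of \citet{LP} is the closest to ours. Our contribution is to arrange this device so that the system never has to be solved separately.

Section~\ref{construct} states the main theorem, and Section~\ref{mise} treats the mean integrated square error (MISE). Section~\ref{compare} compares our argument with the earlier ones. The proofs are in the Appendix, and they use no result of \citet{DDS}.

\section{Construction of the Higher Order Kernel}\label{construct}

Fix an integer $q\ge1$ and a real number $\alpha$. Let $\operatorname{sinc}(u)=u^{-1}\sin u$, with $\operatorname{sinc}(0)=1$. Given real coefficients with $K(0)=\alpha$ and $K(-j)=K(j)$, consider the Fourier pair
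\begin{equation}\label{kernel}
K(u)=\sum_{j=-q}^q K(j)\operatorname{sinc}(\pi(u-j)),\qquad
G(t)=\sum_{j=-q}^q K(j)e^{2\pi ijt}\,I_{[-1/2,1/2]}(t),
\end{equation}
where $I_A$ is the indicator of $A$. We have $G^{(r)}(0)=(2\pi i)^r\sum_{j=-q}^q j^rK(j)$, which vanishes for odd $r$. Hence $K$ has order $2q$ if and only if
\begin{equation}\label{system}
\sum_{j=1}^qK(j)=\frac{1-\alpha}2,\qquad \sum_{j=1}^q j^{2r}K(j)=0\quad\mbox{for } r=1,\ldots,q-1,
\end{equation}
and $\sum_{j=-q}^q j^{2q}K(j)\neq0$.

\medskip\noindent
{\bf Theorem 1} \citep[Theorem 2]{DDS}{\bf .} {\it For every $\alpha$, the system \eqref{system} has exactly one solution, namely
\begin{equation}\label{solution}
K(j)=\frac{(1-\alpha)(q!)^2}{2j^2\prod_{l=1,\,l\ne j}^q(l^2-j^2)},\qquad j=1,\ldots,q.
\end{equation}
This solution satisfies
\begin{equation}\label{moment}
\sum_{j=-q}^q j^{2q}K(j)=(-1)^{q+1}(1-\alpha)(q!)^2,
\end{equation}
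which is non-zero when $\alpha\ne1$.}

\medskip
Thus, for $\alpha\ne1$, the kernel given by \eqref{kernel} and \eqref{solution} has order $2q$, with
\[
G^{(2q)}(0)=-(2\pi)^{2q}(1-\alpha)(q!)^2.
\]

As in Section~2.1 of \citet{DDS}, the order is verified through $G$. This cannot be avoided, because $u^2K(u)$ is not integrable. Indeed, the numbers $(-1)^jK(j)$, $j\ne0$, all have the same sign by \eqref{solution}. So $G''$ has a non-zero left limit at $1/2$, although it vanishes to the right of $1/2$.

\section{Mean Integrated Square Error}\label{mise}

Write $MISE(f_n(\cdot,h))=E\int\{f_n(x,h)-f(x)\}^2dx$ and $\phi_f(t)=\int f(u)e^{2\pi itu}du$.

\medskip\noindent
{\bf Theorem 2.} {\it Let $K$ be given by \eqref{kernel} and \eqref{solution} with $\alpha\ne1$. Put $p=2q$ and $h=n^{-1/(2p+1)}$. Then, for every density $f$,
\begin{equation}\label{limit}
\lim_{n\to\infty}n^{\frac{2p}{2p+1}}MISE(f_n(\cdot,h))=\int G^2(t)dt+\frac{(G^{(p)}(0))^2}{(p!)^2}\int t^{2p}|\phi_f(t)|^2dt,
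\end{equation}
where the value $+\infty$ is allowed. The first term on the right is smallest at
\[
\alpha=\frac{C_q}{1+C_q},\qquad\mbox{where }\ C_q=\frac12\sum_{j=1}^q\biggl(\frac{(q!)^2}{j^2\prod_{l=1,\,l\ne j}^q(l^2-j^2)}\biggr)^2.
\]}

This is Theorem~3 of \citet{DDS}, with two changes. First, their assumption that $f$ has $2p$ derivatives is dropped. Second, their statement has $C_p$ in place of $C_q$, which is a slip in the index. For example, when $p=2$ we have $\int G^2(t)dt=\alpha^2+(1-\alpha)^2/2$. The minimizer is $C_1/(1+C_1)=1/3$, whereas $C_2/(1+C_2)=17/35$.

Our proof of \eqref{limit} follows the standard Fourier treatment of the MISE (see \citet{WL} and \citet[Section~1.3]{Tsybakov}).

\section{Comparison with Earlier Proofs}\label{compare}

Theorem~1 makes three assertions: \eqref{solution} solves the system, no other solution exists, and \eqref{moment} holds.

The proofs of \citet{DDS} and \citet[Lemma~A.1]{LP} obtain the first two from the Vandermonde determinant formula, by simplifying a ratio of determinants. They then insert the solution into the moment and evaluate the resulting sum. In \citet{DDS}, this last step is the identity
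\[
\sum_{j=1}^q\ \prod_{l=1,\,l\ne j}^q\Bigl(\frac{l^2}{j^2}-1\Bigr)^{-1}=(-1)^{q+1},
\]
which is deferred to Lemma~2 of their supplement. The argument of \citet[Appendix~A]{Chin} is the simplest earlier one that we know. It introduces the Lagrange basis, expands each monomial of degree less than $q$ in that basis, and evaluates at zero. This gives the first assertion, and each of the other two needs a further step.

The proof below treats all three together. It turns \eqref{system} into an equivalent system with one unknown in each equation, and these equations are already \eqref{solution}. The moment \eqref{moment} is, up to sign, the value of the constant polynomial, so no sum over the solution is evaluated. We need only the geometric series and two facts on polynomials: a polynomial that is bounded at infinity is constant, and so is one of degree at most $q$ that takes the same value at $q+1$ points.

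No generality is lost. The proof is unchanged if $1^2,\ldots,q^2$ are replaced by any distinct non-zero real numbers and $(q!)^2$ by their product, so it also covers the extrapolation weights.

\section{Appendix}

\noindent{\bf Proof of Theorem 1.} For arbitrary real numbers $K(1),\ldots,K(q)$, put
\[
N(x)=\biggl(1-\alpha+\sum_{j=1}^q\frac{2xK(j)}{j^2-x}\biggr)\prod_{l=1}^q(l^2-x).
\]
The denominators cancel, so $N$ is a polynomial of degree at most $q$, with
\begin{equation}\label{values}
N(0)=(1-\alpha)(q!)^2,\qquad N(j^2)=2j^2K(j)\prod_{l=1,\,l\ne j}^q(l^2-j^2)\quad (j=1,\ldots,q).
\end{equation}
For $x>q^2$, the geometric series shows that the first factor of $N(x)$ equals
\begin{equation}\label{series}
1-\alpha-2\sum_{r=0}^\infty x^{-r}\sum_{j=1}^q j^{2r}K(j).
\end{equation}
The system \eqref{system} says precisely that the coefficients of $x^0,x^{-1},\ldots,x^{-(q-1)}$ in \eqref{series} vanish. The second factor of $N(x)$ is asymptotic to $(-x)^q$ as $x\to\infty$. Therefore,
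\begin{align*}
\eqref{system}\ &\iff\ N(x)\mbox{ stays bounded as }x\to\infty\ \iff\ N\mbox{ is constant}\\
&\iff\ N(j^2)=N(0)\ \mbox{ for } j=1,\ldots,q.
\end{align*}
By \eqref{values}, the last condition is \eqref{solution}. When it holds, \eqref{series} gives
\[
N(0)=\lim_{x\to\infty}N(x)=(-1)^{q+1}\,2\sum_{j=1}^q j^{2q}K(j),
\]
which is \eqref{moment}. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem 2.} The Fourier transform of $f_n(\cdot,h)$ is $G(ht)\,n^{-1}\sum_{k=1}^n e^{2\pi itX_k}$. It has mean $G(ht)\phi_f(t)$ and variance $G^2(ht)(1-|\phi_f(t)|^2)/n$. By the theorems of Plancherel and Tonelli,
\[
MISE(f_n(\cdot,h))=\frac1n\int G^2(ht)\bigl(1-|\phi_f(t)|^2\bigr)dt+\int\bigl(G(ht)-1\bigr)^2|\phi_f(t)|^2dt.
\]
(If $f\notin L^2(\mathbb R)$, then $\phi_f\notin L^2(\mathbb R)$ and both sides are infinite.) Put $H(t)=(G(t)-1)/t^p$ for $t\ne0$. Since $n^{2p/(2p+1)}=nh=h^{-2p}$, we obtain
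\[
n^{\frac{2p}{2p+1}}MISE(f_n(\cdot,h))=\int G^2(t)\bigl(1-|\phi_f(t/h)|^2\bigr)dt+\int H^2(ht)\,t^{2p}|\phi_f(t)|^2dt.
\]
The first integral tends to $\int G^2(t)dt$, by the Riemann--Lebesgue lemma and dominated convergence. By Theorem~1, $K$ has order $p$, so $H(t)\to G^{(p)}(0)/p!\ne0$ as $t\to0$. As $G$ is bounded, it follows that $H$ is bounded. Hence the second integral tends to the second term of \eqref{limit}, by dominated convergence if $\int t^{2p}|\phi_f(t)|^2dt$ is finite and by Fatou's lemma otherwise.

Finally, the exponentials in \eqref{kernel} are orthonormal on $[-1/2,1/2]$. Together with \eqref{solution}, this gives
\[
\int G^2(t)dt=\sum_{j=-q}^qK^2(j)=\alpha^2+(1-\alpha)^2C_q,
\]
and this quadratic in $\alpha$ is smallest at $C_q/(1+C_q)\neq1$. \hfill$\Box$

\end{document}
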